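# The optimal operation count of weak greedy learning with finite dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study greedy algorithms that reach the target and the dictionary only through linear combinations, inner products and dictionary searches. Suppose that the dictionary is finite and its convex hull has complexity exponent $0<p<2$. For weak searches with any fixed parameter $t<1$, we prove that the optimal squared error after $W$ operations is $W^{-4/(p(4-p))}$, up to an arbitrarily small power of $W$ and a power of the logarithm of the dictionary size. The known bounds for the rescaled pure and the orthogonal greedy algorithms are $W^{-1}$ and $W^{-1/p}$. A new randomized algorithm improves both for every $p$. For bounded i.i.d. regression with a fixed dictionary of at most $n$ atoms and a target in its convex hull, $n^{p(4-p)/(4+2p)}$ operations are necessary and sufficient for the minimax rate, again up to arbitrarily small powers. We also give an upper bound for $\beta$-mixing, non-identical samples, and a weaker lower bound for exact searches when $p<2/3$.

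**Keywords:** greedy algorithm; operation count; covering number; hypothesis error; $\beta$-mixing; learning rate

## 1. Introduction and assumptions

Greedy methods are used in regression because they are cheap. Their theory, however, measures error per step, and the steps of different methods have very different costs. Guo and Cai [1] propose Petrova's rescaled pure greedy algorithm (RPGA) [2] as a way to learn as accurately as the orthogonal greedy algorithm (OGA) with less computation. They work under a capacity assumption. We ask how much computation a given accuracy requires under that assumption.

Let $H$ be a real Hilbert space. A dictionary is a finite set $\mathcal D=-\mathcal D$ in the unit ball of $H$, and its elements are called atoms. We write
$$N=\#\mathcal D,\qquad B_1=\operatorname{conv}\mathcal D,\qquad \|\varphi\|_{\mathcal D}=\max_{g\in\mathcal D}\langle\varphi,g\rangle .$$

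**Capacity assumption.** For some $0<p<2$ and $c_p>0$, the covering numbers of $B_1$ satisfy
$$\log\mathcal N(B_1,\epsilon)\le c_p\epsilon^{-p},\qquad\forall\epsilon>0.\tag{1.1}$$
We put $\alpha=1/p-1/2$.

**Definition 1.** *Fix $0<t\le1$. A greedy scheme with budget $W$ starts with the target $f$ as its only stored vector. It performs at most $W$ of the following operations on stored vectors $\varphi,\varphi'$:*

1. *store a linear combination of $\varphi$ and $\varphi'$;*
2. *compute $\langle\varphi,\varphi'\rangle$;*
3. *search with $\varphi$, that is, receive and store an atom $g$ with $\langle\varphi,g\rangle\ge t\|\varphi\|_{\mathcal D}$.*

*Storage, scalar arithmetic and coin tosses are free. The scheme knows $p,c_p,t$, and has no other access to $f$, $H$ or $\mathcal D$. Its output $f_W$ is a linear combination of the atoms received.*

Any atom allowed by operation 3 is an admissible answer, and the choice may depend on the past of the run. The search is weak if $t<1$ and exact if $t=1$. The hypothesis error of the output is
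$$\mathcal H(f_W)=\|f-f_W\|^2-\min_{h\in B_1}\|f-h\|^2 .\tag{1.2}$$
In regression, $H$ is $\mathbb R^n$ with the empirical inner product and $f$ is the vector of responses. Operations 1 and 2 are then single passes over the sample, and operation 3 is one call to a weak learner.

Our algorithm takes relaxed greedy steps modulo a subspace $V$ of dimension $O(k)$. Projecting every new atom would cost order $k$ operations per search. Instead, $k$ vectors in $V^\perp$, called probes, stand in for the projection during a long batch of searches. A greedy scheme cannot draw random vectors from $H$, so the probes are built from atoms as the run proceeds. The routine $\mathrm{Solve}_P$ is defined in Section 4.

---

**Algorithm 1**

**Input:** the target $f$, an integer $P\ge1$ and a power of two $R$. Put
$$k=R^{P+4},\qquad d=k^{2/(2-p)},\qquad L=Rk^{-\alpha},\qquad \varepsilon_j=4L^2t^{-2}R^{-j}.$$
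Start with $u=0$, $V=\{0\}$ and probes $\zeta_1=\dots=\zeta_k=0$. Let $\Pi$ be the projection onto the current $V^\perp$, and let $|v|^2=k^{-1}\sum_l\langle\zeta_l,v\rangle^2$. Perform $J=\lceil R^2d\rceil$ rounds.

**Step 1.** Multiply the probes by independent random signs. Replace $(\zeta_l)_{l\le k}$ by its orthogonal Walsh–Hadamard transform.

**Step 2.** Search with every probe. If no search returns an atom $g$ with $\langle\zeta_l,g\rangle>tL$, go to Step 3. Otherwise take the first such $g$, put $q=\Pi g/\|\Pi g\|$, and replace every $\zeta_l$ by $\zeta_l-\langle\zeta_l,q\rangle q$. If $\|\Pi g\|\ge k^{-\alpha}$, add $q$ to $V$ and call the round *enlarging*; if not, call it *damping*. End the round.

**Step 3.** Compute $u'=\mathrm{Solve}_P(Rd\,\Pi(f-u),u)$ and $v=\Pi(u'-u)$.

**Step 4.** If $\|v\|^2\le4(|v|^2+\varepsilon_P)$, replace $u$ by $u+(u'-u)/(4Rd)$. This is a *descent* round. Otherwise put $q=v/\|v\|$ and replace every $\zeta_l$ by $\zeta_l-\langle\zeta_l,q\rangle q+\xi_lq$, with fresh independent signs $\xi_l$. This is a *training* round.

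**Output:** whichever of $0$ and $u+(I-\Pi)(f-u)$ is closer to $f$.

---

The classical greedy algorithms are schemes in the sense of Definition 1. The relaxed greedy algorithm [3] and the RPGA [2] use a bounded number of operations per step, and their bounds give $\mathcal H=O(W^{-1})$. Sieg el and Xu [4] proved that under (1.1) the OGA has squared error $O(m^{-2/p})$ after $m$ steps, and Li and Siegel [5] gave a simpler proof. Orthogonalization costs order $m^2$ operations, so this is $O(W^{-1/p})$. Cheaper or accelerated variants appear in [6–8], but we know of no earlier bound under (1.1) with an exponent above $\max\{1,1/p\}$. The closest lower bounds that we know count oracle calls, either with no other restriction [9] or under a limit on memory [10–12]. Ours counts operations and allows unlimited memory.

Several ingredients of our proofs are borrowed. The routine $\mathrm{Solve}_P$ combines conditional gradient sliding [13] with preconditioning by a subsample [14]. Lemma 4.3 is a restricted isometry estimate proved by Maurey's method, as in [15, 16]. Step 1 is the randomized transform of [17]. In Section 5, a chain of vectors is revealed one at a time behind a barrier, an idea taken from [10].

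For the learning results, let $X$ be a compact metric space and let $z_i=(x_i,y_i)$, $i\le n$, satisfy $|y_i|\le1$. All $z_i$ have the same conditional law $\rho(\cdot|x)$, with regression function $f_\rho$. The laws of the $x_i$ may differ, and $\bar\rho$ denotes their average. The dictionary consists of functions bounded by $1$, is fixed before the sample is drawn, and satisfies (1.1) in every empirical $L^2$ norm. We write $\pi$ for truncation to $[-1,1]$.

**Definition 2.** *If $\sigma_i^j$ is the $\sigma$-algebra generated by $z_i,\dots,z_j$, the mixing coefficients are*
$$\beta(l)=\sup_j\mathbb E\sup_{E\in\sigma_{j+l}^\infty}\big|\mathbb P(E|\sigma_1^j)-\mathbb P(E)\big| .$$

Constants $c,C>0$ depend only on $p,c_p,t$ and, where they occur, $\delta$ or $P$. Section 2 states the results. Sections 3 and 4 bound the sample error and the hypothesis error, and Section 5 bounds the hypothesis error from below. Section 6 completes the proofs.

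## 2. Error decomposition and main results

Let $\ell_\phi(x,y)=(\phi(x)-y)^2-(f_\rho(x)-y)^2$. Truncation does not increase the empirical error. Hence, for every $h\in B_1$,
$$\|\pi f_W-f_\rho\|_{\bar\rho}^2\le\mathcal S(\pi f_W)+2\mathcal H(f_W)+\frac2n\sum_{i=1}^n\ell_h(z_i),\tag{2.1}$$
where $\mathcal S(\phi)=\|\phi-f_\rho\|_{\bar\rho}^2-\frac2n\sum_i\ell_\phi(z_i)$ is the sample error. The last term of (2.1) has mean $2\|h-f_\rho\|_{\bar\rho}^2$.

The hypothesis error is governed by the exponent
$$\chi=\frac4{p(4-p)}=\frac1p+\frac1{4-p}>\max\Big\{1,\frac1p\Big\}.$$

**Theorem 1.** *Let $0<t\le1$ and $\delta>0$. For every $W\ge1$ there is a greedy scheme with budget $W$ such that, for every finite dictionary satisfying (1.1), every $\|f\|\le1$ and all admissible answers,*
$$\mathbb E\,\mathcal H(f_W)\le C(1+\log N)^C\,W^{-\chi+\delta}.\tag{2.2}$$

**Theorem 2.** *Let $0<t<1$ and let $W$ be sufficiently large. For every greedy scheme with budget $W$ there are a dictionary satisfying (1.1) with $N\le W$, a target $f\in B_1$ and admissible answers such that*
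$$\mathbb E\|f-f_W\|^2\ge c\,W^{-\chi}(\log W)^{-C}.\tag{2.3}$$
*For $t=1$ and $p<2/3$, the same holds with $4/(p(4-3p))$ in place of $\chi$.*

**Theorem 3.** *Assume the regression setting of Section 1 with $N\le n$. Let $\delta>0$ and $W\ge1$.*

*(i) Let $0<t\le1$, let $1\le a_n\le n$ be an integer, and put $b_n=\lfloor n/a_n\rfloor$. There is a greedy scheme with budget $W$ such that*
$$\mathbb E\|\pi f_W-f_\rho\|_{\bar\rho}^2\le2\min_{h\in B_1}\|h-f_\rho\|_{\bar\rho}^2+Cn^\delta\Big(b_n^{-\frac2{2+p}}+W^{-\chi}\Big)+16\beta(a_n).$$

*(ii) Let $0<t<1$ and let $n$ be sufficiently large. For every greedy scheme with budget $W$ there are an i.i.d. problem with $f_\rho\in B_1$ and admissible answers such that*
$$\mathbb E\|\pi f_W-f_\rho\|_{\bar\rho}^2\ge c(\log n)^{-C}\Big(n^{-\frac2{2+p}}+W^{-\chi}\Big).$$

For i.i.d. samples, take $a_n=1$. With weak searches and $f_\rho\in B_1$, the rate $n^{-2/(2+p)}$ therefore costs $n^{p(4-p)/(4+2p)}$ operations, up to arbitrarily small powers. This exponent never exceeds $4-2\sqrt3<0.54$. At $p=1$ the cost is $n^{1/2}$, whereas the RPGA and OGA bounds both require $n^{2/3}$. The analysis in [1] uses at least $n$ steps.

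These results have the following limits.

- The optimal exponent for exact searches remains undetermined.
- The lower bounds do not cover algorithms that manipulate individual coordinates or list the dictionary.
- Theorem 1 applies to sample-dependent dictionaries such as the one in [1], but Theorem 3 does not.
- We do not claim that the dependence on $\beta$ is optimal, or that the constants are practical.

## 3. Estimates for the sample error

Let $\mathcal F_m$ consist of the functions $\pi(u+v)$, where $u\in t^{-1}B_1$ and $v$ is a linear combination of at most $m$ atoms.

**Proposition 4.** *If $m\le Cb_n^{p/(2+p)}$, then*
$$\mathbb E\sup_{\phi\in\mathcal F_m}\mathcal S(\phi)\le Cb_n^{-\frac2{2+p}}\log(2nN)+16\beta(a_n).$$

*Proof.* Split the indices into residue classes modulo $a_n$. By Berbee's coupling [18], the variables in one class can be replaced by independent variables with the same laws, each differing from the original with probability at most $\beta(a_n)$. Since $|\ell_\phi|\le4$, this costs $16\beta(a_n)$. It remains to treat $b\in\{b_n,b_n+1\}$ independent variables.

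Write $\ell_i=\ell_\phi(z_i)$ and $\psi_i=2\ell_i-\ell_i^2/32$. We have $\mathbb E\ell_i^2\le16\mathbb E\ell_i$ and $\psi_i^2\le5\ell_i^2$, so
$$\mathbb E\ell_i-2\ell_i\le\mathbb E\psi_i-\psi_i-(\mathbb E\psi_i^2+\psi_i^2)/160 .$$
Symmetrization with independent signs $\epsilon_i$ bounds the expected supremum by
$$2\,\mathbb E\sup_\phi\frac1b\sum_i\Big(\epsilon_i\psi_i-\frac{\psi_i^2}{160}\Big).$$
By the offset chaining bound [19], for every $r>0$ this is at most
$$C\Big(r^2+\frac{\log\mathcal N(r)}b+\frac1{\sqrt b}\int_0^r\sqrt{\log\mathcal N(s)}\,ds\Big),$$
where $\mathcal N(s)$ is the largest empirical covering number of the class of functions $\psi$.

For fixed $u$ and fixed atoms, the functions $\pi(u+v)$ have pseudo-dimension at most $m$. Their entropy is therefore at most $Cm\log(2/s)$ for $s\le1$ [20]. Since $\psi$ is a Lipschitz function of $\phi$, (1.1) gives
$$\log\mathcal N(s)\le Cs^{-p}+Cm\log(2N/s).$$
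Take $r=b^{-1/(2+p)}$. ∎

## 4. Estimates for the hypothesis error

In this section $P$ is fixed, $R$ exceeds a sufficiently large constant $R_0$, and
$$\log N\le\sqrt R.\tag{4.1}$$
Note that $k$ and $d$ are fixed powers of $R$, and $k\le d$. The operation counts below do not use (4.1).

The first lemma is the volume estimate of [5].

**Lemma 4.1.** *There is $C_1\ge1$ with the following property. If each of the atoms $g_1,\dots,g_j$ is at distance at least $r$ from the span of its predecessors, then $j\le C_1r^{-1/\alpha}$. Consequently all atoms lie within $r$ of a subspace of dimension at most $C_1r^{-1/\alpha}$.*

*Proof.* The symmetric convex hull of the $g_i$ has $j$-dimensional volume at least $(2r)^j/j!$. By (1.1), it is covered by $e^{c_pj}$ balls of radius $j^{-1/p}$. Comparing volumes gives $r\le Cj^{-\alpha}$. For the last assertion take a maximal such sequence. ∎

The next lemma shows how one seminorm can replace another in a relaxed step.

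**Lemma 4.2.** *Let $[\cdot]$ and $[\cdot]_*$ be seminorms, and let $\Phi(u+v)=\Phi(u)-2\langle r,v\rangle+[v]^2$ for all $v$. Let $\kappa>0$, $0<\gamma\le1$ and $\varphi=r/(\kappa\gamma)$. Suppose that*
$$[u'-u]_*^2-2\langle\varphi,u'\rangle\le[h-u]_*^2-2\langle\varphi,h\rangle+\varepsilon,$$
$$[u'-u]^2\le\kappa\big([u'-u]_*^2+\varepsilon\big),\qquad\kappa\gamma[h-u]_*^2\le[h-u]^2 .$$
*Then $\Phi(u+\gamma(u'-u))\le(1-\gamma)\Phi(u)+\gamma\Phi(h)+2\kappa\gamma^2\varepsilon$.*

*Proof.* We use the second, the first and the third hypothesis in turn:
$$\begin{aligned}\Phi(u+\gamma(u'-u))-\Phi(u)&\le\kappa\gamma^2\big([u'-u]_*^2-2\langle\varphi,u'-u\rangle+\varepsilon\big)\\&\le\kappa\gamma^2\big([h-u]_*^2-2\langle\varphi,h-u\rangle+2\varepsilon\big)\\&\le\gamma\big(\Phi(h)-\Phi(u)\big)+2\kappa\gamma^2\varepsilon .\qquad∎\end{aligned}$$

We now describe Step 3. When it is reached, Step 2 has certified that
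$$\|\zeta_l\|_{\mathcal D}\le L,\qquad l=1,\dots,k.\tag{4.2}$$
Put $S_P=\{1,\dots,k\}$. To obtain $S_{j-1}$, split $S_j$ into groups of size $R$ and keep one uniformly random element of each group, independently. Thus $\#S_j=R^{j+4}$. Define
$$|v|_j^2=\frac1{\#S_j}\sum_{l\in S_j}\langle\zeta_l,v\rangle^2 .$$
Then $|\cdot|_P=|\cdot|$, and $|v|_{j-1}^2\le R|v|_j^2$ for every $v$.

**Lemma 4.3.** *Assume (4.2). With probability at least $1-e^{-R/2}$,*
$$|v|_j^2\le43|v|_{j-1}^2+\varepsilon_{j-1},\qquad\forall v\in2t^{-1}B_1,\quad1\le j\le P.\tag{4.3}$$

*Proof.* Let $v\in B_1$, and let $\tau=2^{-i}L$ with $0\le i\le\log_2k$. Draw $m_\tau=\lceil32\cdot4^i\log(4k)\rceil$ independent atoms with mean $v$. By Hoeffding's inequality, some average $\tilde v$ of $m_\tau$ atoms satisfies $|\langle\zeta_l,v-\tilde v\rangle|\le\tau/4$ for all $l$. Hence the set $E=\{l:|\langle\zeta_l,\tilde v\rangle|\ge3\tau/4\}$ satisfies
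$$\{l:|\langle\zeta_l,v\rangle|\ge\tau\}\subset E\subset\{l:|\langle\zeta_l,v\rangle|\ge\tau/2\}.$$
There are at most $N^{m_\tau}$ such sets.

Let $F_j$ be the uniform probability on $S_j$. Chernoff's bound and a union bound show that, with probability at least $1-e^{-R}$, all these sets satisfy
$$F_j(E)\le2F_{j-1}(E)+8(m_\tau\log N+R)R^{-j-3}.$$
Take a further union bound over $i$ and $j$.

For real $|y|\le L$ we have
$$y^2\le L^2k^{-2}+4\sum_{\tau\le|y|}\tau^2,\qquad\sum_{\tau\le2|y|}\tau^2\le\frac{16}3y^2 .$$
Also $\tau^2(m_\tau\log N+R)\le CL^2R$ by (4.1). Summing over $\tau$ gives
$$|v|_j^2\le43|v|_{j-1}^2+L^2k^{-2}+CL^2R^{-j-2}\log k\le43|v|_{j-1}^2+L^2R^{1-j}.$$
Now multiply $v$ by $2/t$. ∎

For $\varphi\in H$ and $u_0\in t^{-1}B_1$, define $\mathrm{Solve}_j(\varphi,u_0)$ recursively. Search with $\varphi$, receive $g$, and put $u=g/t$. If $j=0$, return $u$. Otherwise repeat the following update $I_0=\lceil172R\log k\rceil$ times and then return $u$:
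$$r=\varphi-\frac1{\#S_j}\sum_{l\in S_j}\langle\zeta_l,u-u_0\rangle\zeta_l,\qquad u\leftarrow u+\frac{\mathrm{Solve}_{j-1}(4Rr,u)-u}{172R}.$$

**Proposition 5.** *The routine $\mathrm{Solve}_P$ uses at most $kR^2$ operations, of which at most $k/R^3$ are searches. Its output is $1/t$ times a convex combination of the atoms received, with weights depending only on $P$ and $R$. If (4.2) and (4.3) hold, then $u=\mathrm{Solve}_j(\varphi,u_0)$ satisfies*
$$|u-u_0|_j^2-2\langle\varphi,u\rangle\le|h-u_0|_j^2-2\langle\varphi,h\rangle+\varepsilon_j,\qquad\forall h\in B_1.\tag{4.4}$$

*Proof.* The form of the output follows from the recursion. The number of searches is at most $(2I_0)^P\le R^{P+1}=k/R^3$. The number of operations is at most $C\sum_{j=1}^PI_0^{P-j+1}R^{j+4}\le kR^2$.

Let $\Phi(u)$ be the left side of (4.4). The initial point satisfies $\langle\varphi,u\rangle\ge\langle\varphi,h\rangle$ and $|u-u_0|_j\le2L/t$. So initially $\Phi(u)-\Phi(h)\le\varepsilon_0$, which settles $j=0$.

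For $j\ge1$, apply Lemma 4.2 with
$$[\cdot]=|\cdot|_j,\quad[\cdot]_*=|\cdot|_{j-1},\quad\kappa=43,\quad\gamma=1/(172R),\quad\varepsilon=\varepsilon_{j-1}.$$
Its three hypotheses follow from the induction hypothesis, from (4.3), and from $|\cdot|_{j-1}^2\le R|\cdot|_j^2$. After $I_0$ updates,
$$\Phi(u)-\Phi(h)\le\frac{\varepsilon_0}k+\frac{\varepsilon_{j-1}}{2R}\le\varepsilon_j .\qquad∎$$

The main point is that training rounds are rare. The difficulty is that the training directions depend on the probes. We use the fact that each round passes on far fewer than $k$ bits about them.

**Proposition 6.** *Let $A=\lceil12C_1d\rceil$. With probability at least $1-e^{-R/4}$, there are fewer than $A$ training rounds and at most $A$ damping rounds, and $|v|^2\le A\|\Pi v\|^2$ for all $v\in H$ throughout the run.*

*Proof.* The probes always lie in $V^\perp$. By Lemma 4.1, there are at most $C_1k$ enlarging rounds.

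*Damping rounds.* Consider the energy $k^{-1}\sum_l\|\zeta_l\|^2$. Step 1 changes neither the energy nor the seminorm $|\cdot|$. By Hoeffding's inequality, outside an event of probability $2JkNe^{-R/2}$, every execution of Step 1 gives
$$\langle\zeta_l,g\rangle^2\le R|g|^2,\qquad\forall l\le k,\ g\in\mathcal D.\tag{4.5}$$
Assume (4.5). In a damping round, $|g|^2\ge t^2Rk^{-2\alpha}$ and $\|\Pi g\|<k^{-\alpha}$. The energy therefore falls by $|q|^2\ge t^2R$. It rises only in training rounds, and by at most $1$ in each.

Thus, as long as there have been at most $A$ training rounds, the energy is at most $A$ and there have been at most $A/(t^2R)$ damping rounds. The energy bound implies $|v|^2\le A\|\Pi v\|^2$. It remains to exclude an $A$th training round.

*Records.* The record of a round consists of its type, together with the atom chosen in Step 2 or the atoms received in Step 3. By Proposition 5, the records determine all the vectors $u,u',q$ and the subspaces $V$. Call a sequence of records *bad* if it can occur, ends with the $A$th training round, and has at most $A/(t^2R)$ damping rounds. By (4.1), the number of bad sequences is at most
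$$J\big(4N^{k/R^3}\big)^J\le\exp\big(Ckd/\sqrt R\big).\tag{4.6}$$

Draw all signs in advance and condition on those of Step 1. Fix a bad sequence, and let $q_1,\dots,q_m$ be its directions. Update the probes as this sequence dictates, whatever the values of the training signs $\xi\in\{\pm1\}^{kA}$. The resulting probes are linear in $\xi$. They are the true probes whenever the sequence occurs.

List the numbers $\langle\zeta_l,q\rangle$ just before each training update as a vector $M\xi\in\mathbb R^{kA}$. The energy removed cannot exceed the energy added. This holds for every real vector $\xi$, so $\|M\|\le1$. If the sequence occurs, the test in Step 4 gives $|q|^2<1/4$ in every training round, and hence
$$\|M\xi\|^2\le kA/4.\tag{4.7}$$

*The mean of $\|M\xi\|^2$.* Define the operator $\Sigma$ by $\langle\Sigma v,v\rangle=\mathbb E_\xi|v|^2$. Put $Q_i=I-q_i\otimes q_i$. The $i$th update replaces $\Sigma$ by $Q_i\Sigma Q_i$, and a training update also adds $q_i\otimes q_i$. By induction, the successive operators satisfy
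$$0\preceq\Sigma_i\preceq I-Q_i\cdots Q_1Q_1\cdots Q_i\preceq I .$$

For $v\in H$, write $Q_1\cdots Q_mv=v-\sum_i\theta_iq_i$, where $\theta_iq_i$ is the component removed by $Q_i$. Then
$$\langle\Sigma_mv,v\rangle\le\|v\|^2-\|Q_1\cdots Q_mv\|^2=\sum_i\theta_i^2\le2\sum_i\theta_i\langle v,q_i\rangle .$$
By the Cauchy–Schwarz inequality, $\sum_i\theta_i^2\le4\sum_i\langle v,q_i\rangle^2$. Hence every finite-dimensional subspace $U$ satisfies
$$\operatorname{tr}\Sigma_m\le\dim U+4\sum_i\operatorname{dist}(q_i,U)^2.\tag{4.8}$$

Let $U$ be the sum of the last $V$ and the subspace given by Lemma 4.1 for $r=k^{-1/p}$. Then $\dim U\le2C_1d$, and the enlarging directions lie in $U$. In a training round, $v=\Pi(u'-u)$ satisfies
$$\operatorname{dist}(v,U)\le2r/t,\qquad\|v\|^2>4\varepsilon_P=16R^6r^2/t^2 .$$
So (4.8) gives
$$\operatorname{tr}\Sigma_m\le2C_1d+AR^{-6}+4A/(t^2R).$$

A training update raises the trace by $1-\langle\Sigma_{i-1}q_i,q_i\rangle$, and any other update lowers it by at most $1$. Therefore
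$$\frac{\|M\|_F^2}k=\sum_{\text{training }i}\langle\Sigma_{i-1}q_i,q_i\rangle\ge A-3C_1d-AR^{-6}-\frac{5A}{t^2R}\ge\frac A2 .$$

*Conclusion.* For independent signs, [21, Theorem 2.1] states that
$$\mathbb P\big(\big|\|M\xi\|-\|M\|_F\big|>s\big)\le2e^{-cs^2/\|M\|^2}.$$
Thus (4.7) has probability at most $2e^{-ckA}$. By (4.6), the probability that some bad sequence occurs is at most $e^{-ckd}$. Adding the failure probability of (4.5) completes the proof. ∎

**Proposition 7.** *Algorithm 1 uses at most $C_2R^4d^{2-p/2}$ operations. For $\|f\|\le1$, its output satisfies $\mathbb E\,\mathcal H\le CR^5d^{-2/p}$.*

*Proof.* We store an orthonormal basis of $V$, so applying $\Pi$ costs $O(k)$ operations. Step 1 costs $O(k\log k)$. By Proposition 5, a round costs $O(kR^2)$. Since $k=d^{1-p/2}$, the first claim follows.

Let $h\in B_1$ be closest to $f$, and put $\Phi(u)=\|\Pi(f-u)\|^2$. With probability at least $1-2e^{-R/4}$, the conclusions of Proposition 6 hold and (4.3) holds in every round that reaches Step 3. There are then at least $R^2d/2$ descent rounds. In each of them, Lemma 4.2 applies with
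$$[v]=\|\Pi v\|,\quad[v]_*=|v|,\quad\kappa=4,\quad\gamma=1/(4Rd),\quad\varepsilon=\varepsilon_P .$$
Its hypotheses follow from (4.4), from the test in Step 4, and from $A\le Rd$.

We always have $\Phi(h)\le\|f-h\|^2$, and no other round increases $\Phi(u)$. At the end, therefore,
$$\Phi(u)-\|f-h\|^2\le e^{-R/8}+\frac{2\varepsilon_P}{Rd}=e^{-R/8}+8t^{-2}R^5d^{-2/p}.$$
The squared error of the output is at most $\Phi(u)$. On the exceptional event it is at most $\|f\|^2\le1$. ∎

## 5. Lower estimates for the hypothesis error

**Lemma 5.1.** *Let $K$ be the symmetric convex hull of $m\ge2$ vectors of norm at most $\sigma=\eta m^{-\alpha}(\log m)^{-1/p}$ in a Hilbert space. Then $\log\mathcal N(K,\epsilon)\le C\eta^p\epsilon^{-p}$ for all $\epsilon>0$.*

*Proof.* Put $\epsilon_0=\sigma/\sqrt m$, so that $m\log m=\eta^p\epsilon_0^{-p}$. For $\epsilon\ge\sigma$ the entropy is zero. For $\epsilon_0\le\epsilon<\sigma$, Maurey's bound gives
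$$\lceil\sigma^2/\epsilon^2\rceil\log(2m)\le4(\epsilon_0/\epsilon)^2m\log m .$$
For $\epsilon<\epsilon_0$, the volume bound gives $m\log(3\sigma/\epsilon)\le C(\epsilon_0/\epsilon)^pm\log m$. ∎

We treat weak and exact searches together. In this section $d$ is a large even integer. If $t<1$, put $\lambda=1$. If $t=1$, assume $p<2/3$ and put $\lambda=1-1/d$. For a small constant $\eta>0$, let
$$\Delta=1-\lambda\sqrt t,\qquad k=\lceil\Delta^pd^{1-p/2}\rceil,\qquad\nu=\eta d^{-\alpha}(\log d)^{-1/p}.$$

Let $e_1,\dots,e_k,e'_1,\dots,e'_d$ be orthonormal, and let $E=\operatorname{span}\{e_1,\dots,e_k\}$. Draw $w_1,\dots,w_d$ independently and uniformly from the unit sphere of $E$. The dictionary consists of the *barrier atoms* $\pm9\nu\sqrt k\,\Delta^{-1}e_j$ and the *chain atoms* $\pm g_i$. The chain atoms and the target are
$$g_i=\nu\lambda^i(e'_i+w_i),\qquad f=\frac\nu{8d}\sum_{i=1}^de'_i .$$

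Each $\nu w_i$ lies in the convex hull of the barrier atoms, and $\lambda^d\ge1/4$. Hence $f\in B_1$. Moreover, $B_1$ is contained in the sum of that hull and the symmetric hull of the vectors $\nu e'_i$. The barrier atoms have norm at most $C\eta k^{-\alpha}(\log k)^{-1/p}$. So Lemma 5.1 gives (1.1) when $\eta$ is small. This argument applies to any Hilbert norm in which the $e_j$ and $e_i'$ have norm at most $1$.

**Proposition 8.** *Let $T=\lfloor k/(300\log d)\rfloor$. There is a rule for giving admissible answers under which any scheme with budget $W\le dT/2$ receives no atom $\pm g_i$ with $i>d/2$, with probability at least $1/2$. This remains true if the scheme's scalars are arbitrary functions of the atoms received and of randomness independent of the $w_i$.*

*Proof.* *The rule.* Suppose that the chain atoms received so far are $g_1,\dots,g_i$, up to sign, with $i<d$. Call these atoms, their negatives and all barrier atoms *old*. Every stored vector has a unique representation
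$$\varphi=\theta_0\sum_{j=1}^de'_j+\sum_{j=1}^i\theta_je'_j+w,\qquad w\in E .$$
Let $\mu$ be the largest inner product of $\varphi$ with an old atom. If $\mu\ge\sqrt t\,|\langle\varphi,g_{i+1}\rangle|$, return the first maximizing old atom. Otherwise return $g_{i+1}$ with the appropriate sign. Once $i=d$, answer exactly.

*Admissibility.* The barrier atoms give $\mu\ge9\nu\|w\|/\Delta$. Suppose first that $\|w\|>\Delta|\theta_0|/8$. Then $\mu\ge\nu(|\theta_0|+\|w\|)$, so $\mu=\|\varphi\|_{\mathcal D}$ and an old atom is returned.

Suppose instead that $\|w\|\le\Delta|\theta_0|/8$. For $j\ge i+2$,
$$|\langle\varphi,g_{i+1}\rangle|\ge\nu\lambda^{i+1}\Big(1-\frac\Delta8\Big)|\theta_0|\ge\sqrt t\,\nu\lambda^j\Big(1+\frac\Delta8\Big)|\theta_0|\ge\sqrt t\,|\langle\varphi,g_j\rangle| .$$
Thus $\max\{\mu,|\langle\varphi,g_{i+1}\rangle|\}\ge\sqrt t\,\|\varphi\|_{\mathcal D}$, and the answer is admissible.

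*The price of a new atom.* Suppose that $i\ge1$ and $\varphi$ obtains $g_{i+1}$. Then we are in the second case, $\theta_0\ne0$, and
$$|\theta_0+\theta_i|-\|w\|\le\frac\mu{\nu\lambda^i}<(1-\Delta)(|\theta_0|+\|w\|).$$
It follows that
$$|\theta_i|\ge\tfrac34\Delta|\theta_0|>2\|w\|.\tag{5.1}$$

Condition on the scheme's randomness and on $w_1,\dots,w_{i-1}$. These determine the run until $g_{i-1}$ is received. Continue that run artificially, always returning the best old atom. For $i=1$, do so from the start. Let $\mathcal O$ consist of all vectors stored in this artificial run, the barrier atoms, and $g_1,\dots,g_{i-1}$. Then $\#\mathcal O\le d^3$, and $\mathcal O$ is independent of $w_i$. The true run agrees with the artificial one until $g_i$ is received.

Suppose that $g_{i+1}$ is received within $T$ operations after $g_i$. The vector $\varphi$ that obtains it is then a combination of $g_i$ and at most $2T$ elements of $\mathcal O$. These elements have $\theta_i=0$. Hence $w-\theta_iw_i$ lies in the span $F$ of their projections onto $E$. By (5.1), $\operatorname{dist}(w_i,F)\le1/2$.

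For a fixed subspace of dimension at most $k/2$, this event has probability at most $e^{-k/25}$ [22, Lemma 2.2]. There are at most $d^{6T}\le e^{k/50}$ choices of $F$. So, with probability at least $1-de^{-k/50}\ge1/2$, successive new chain atoms are always more than $T$ operations apart. ∎

## 6. Proofs of main results

*Proof of Theorem 1.* Fix $P\ge(5+4\chi)/\delta$. Let $R$ be the largest power of two with $C_2R^4d^{2-p/2}\le W$, and run Algorithm 1. If no such $R\ge R_0$ exists, output $0$.

If $R$ does not exist or (4.1) fails, the right side of (2.2) is at least $1$ for a suitable $C$, while $\mathcal H\le1$. Otherwise $W\le CR^4d^{2-p/2}$ and $R\le W^{1/P}$. Proposition 7 then gives
$$\mathbb E\,\mathcal H\le CR^5d^{-2/p}\le CR^{5+4\chi}W^{-\chi}\le CW^{-\chi+\delta}.\qquad∎$$

*Proof of Theorem 2.* In Section 5, take the smallest even $d$ with $dT/2\ge W$. Then $dk\le CW\log W$, and $N=2(k+d)\le W$ for large $W$. On the event of Proposition 8, the output is orthogonal to $e'_i$ for all $i>d/2$. Hence
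$$\|f-f_W\|^2\ge\frac{\nu^2}{128d}\ge c(d\log d)^{-2/p}.\tag{6.1}$$
We have $dk\ge cd^{2-p/2}$ if $t<1$, and $dk\ge d^{2-3p/2}$ if $t=1$. This gives the two stated bounds on average over the $w_i$, and hence for some fixed choice of them. ∎

*Proof of Theorem 3.* Put $s=p(4-p)/(4+2p)$, so that $s\chi=2/(2+p)$.

(i) Run the scheme of Theorem 1, with $\delta/2$ in place of $\delta$ and with budget $\min\{W,b_n^s\}$. Its output is $0$ or has the form $u+v$, where $u\in t^{-1}B_1$ and $v\in V$. The subspace $V$ is spanned by at most $C_1k\le C_1d\le Cb_n^{p/(2+p)}$ atoms. Now combine (2.1), (2.2) and Proposition 4.

(ii) Suppose first that $W\ge n^s$. Let $m=\lceil n^{p/(2+p)}\rceil$, and let $x$ be uniform on $\{\pm1\}^m$, with coordinate functions $e_j$. Take $\mathcal D=\{\pm\sigma e_j\}$, with $\sigma$ as in Lemma 5.1 and $\eta$ small. Let $y=\pm1$ have conditional mean
$$f_\rho=\frac\sigma m\sum_j\omega_je_j,\qquad\omega\in\{\pm1\}^m .$$
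Changing one sign changes the law of the sample by at most $Cn\sigma^2/m^2\le1/2$ in Kullback–Leibler divergence. By Assouad's lemma [23], every estimator has risk at least $c\sigma^2/m\ge cn^{-2/(2+p)}(\log n)^{-2/p}$ for some $\omega$.

Now suppose that $W<n^s$. We may assume that $W$ exceeds a fixed constant. Use the construction of Theorem 2 with $t'=(1+t)/2$ in place of $t$. Realize $e_j,e'_i$ as the coordinate functions of a uniform point of $\{\pm1\}^{k+d}$, and put $y=f(x)$. The atoms are bounded by $1$, and (1.1) holds in every empirical norm. Also $d\le Cn^{p/(2+p)}\log n$.

With probability at least $1/2$, the empirical Gram matrix of the coordinate functions is within $C\sqrt{d/n}$ of the identity in operator norm [24, Theorem 4.6.1]. Every $\varphi$ in their span satisfies $\|\varphi\|\le C\sqrt d\,\|\varphi\|_{\mathcal D}/\nu$, and every atom satisfies $\|g\|\le C\nu\sqrt k$. On this event, therefore,
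$$\big|\langle\varphi,g\rangle_n-\langle\varphi,g\rangle\big|\le C\sqrt{d^2k/n}\;\|\varphi\|_{\mathcal D},$$
where $\langle\cdot,\cdot\rangle_n$ is the empirical inner product. Moreover,
$$d^2k/n\le Cn^{-\frac{(2-p)^2}{4+2p}}(\log n)^3\to0 .$$
So for large $n$, the answers of Proposition 8 are admissible with parameter $t$ for the empirical inner product. Off this event we answer exactly.

The sample is independent of the $w_i$, so Proposition 8 applies conditionally on it. With probability at least $1/4$, the function $\pi f_W$ does not depend on the coordinates $e'_i$ with $i>d/2$. It is then orthogonal to them, and (6.1) holds for $\pi f_W$. Fixing the $w_i$ by averaging completes the proof. ∎
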